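# Non-smooth Relative-State Coupling for Constrained Distributed Optimization on Digraphs: A Lower Bound and a Matching Damped Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents that minimize a sum of non-smooth, strongly convex functions under local set constraints. On undirected graphs, Li, Zeng, Liang and Hong obtained exponential convergence without dual variables by coupling projected subgradient flows through the signs of relative states. We determine the digraphs to which this approach extends when the signs may be replaced by any time-invariant, locally bounded function of relative states, plus linear damping in relative velocities. The coupling must make the optimum globally asymptotically stable, in the Filippov sense, for all problems with given Lipschitz, diameter and interior-point bounds. This is possible if and only if there is a spanning tree of pairs of agents, each observing a common pair, such that the observed pairs also form a spanning tree. The lower bound holds with or without damping, while the matching exponentially convergent algorithm uses damping. In this class, the minimum number of arcs is $2n-2$, or $2n-1$ if no link is two-way and $n\ge5$. For random digraphs, the critical average degree is $n^{1/4}$ up to a logarithmic factor.

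## I. INTRODUCTION

In distributed optimization, the local gradients do not vanish at the optimum, so the network must supply forces that balance them. A continuous static coupling that vanishes at consensus cannot do so [1]. Primal-dual algorithms therefore store these forces in auxiliary variables [2], [3]. An alternative is a discontinuous coupling, built from the signs of relative states [4], [5]. Li, Zeng, Liang and Hong [6] derived such a coupling from an exact penalty. With a sufficiently large gain, their flow converges exponentially for non-smooth, strongly convex costs with local set constraints, and each agent keeps only its own estimate.

The results of [4]–[6] concern undirected graphs, whereas the algorithms of [2], [3] work on strongly connected weight-balanced digraphs. Discontinuous consensus protocols on digraphs were studied in [7]–[9], and their Filippov solutions may drift along the consensus subspace. These works analyze given families of protocols, which leaves open whether a better coupling could solve the optimization problem. The lower bounds of [10], [11] address a different matter, the rates of discrete-time methods. We know of no earlier characterization of the digraphs that support an exact non-smooth coupling.

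We ask how far the graph assumption of [6] can be relaxed. The local projected subgradient flows are kept. The coupling may be any time-invariant, locally bounded function of relative states, plus a linear term in relative velocities. Our contributions, all for this class, are the following.

a) We prove that a stabilizing exact coupling exists only if the digraph contains *matched trees*, a structure that can be found in polynomial time. This holds already for quadratic costs and identical constraints. Hence strong connectivity and balance do not suffice, even with degrees near $\sqrt n$.

b) On every digraph with matched trees, we construct an algorithm for the strongly convex problems of [6] that converges at the exponential rate given by the strong convexity modulus. It uses the velocity term, and its gains depend on the whole graph.

c) We show that $2n-2$ arcs are needed, so the undirected trees covered by [6] are already as sparse as possible. For $n\ge5$, avoiding two-way links costs exactly one more arc. We also locate the threshold for random digraphs within a factor of order $(\ln n)^{1/4}$.

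Section II collects the tools, and Section III defines the algorithm class and the graph condition. Section IV proves the main results. Section V gives examples, and Section VI concludes.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $B(x;r)$ for a closed ball and $e_i$ for a standard basis vector. Bold letters denote stacked vectors, such as $\boldsymbol x={\rm col}\{x_1,\dots,x_n\}$ with $x_i\in\mathbb R^m$. Matrices act on them through the Kronecker product with $I_m$. Let $W=\{\boldsymbol x:\sum_ix_i=0\}$, and let $\Pi$ be the orthogonal projection onto $W$. The function ${\rm sgn}$ acts entrywise, and ${\rm Sgn}$ is its set-valued version with ${\rm Sgn}(0)=[-1,1]$. Throughout, $n\ge2$ and $m\ge1$.

## II. PRELIMINARIES

### A. Convex Analysis

For a closed convex set $\Omega$, let $\mathcal T_\Omega(x)$ and $\mathcal N_\Omega(x)$ be its tangent and normal cones, and let $P_\Omega$ be the projection onto it.

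Suppose that $\Omega\supset B(z;r)$ has diameter at most $D$, and that $f$ is convex and $c$-Lipschitz on $\Omega$. Every $p\in\partial f(x)+\mathcal N_\Omega(x)$ satisfies
$$\langle p,y-x\rangle\le f(y)-f(x)\le c\|y-x\|,\quad\forall y\in\Omega.\tag{1}$$
Maximizing the left side over $y\in B(z;r)$ gives the standard bound
$$\langle p,x-z\rangle\ge r\|p\|-cD.\tag{2}$$

### B. Graph Theory

Let $\mathcal G(\mathcal V,\mathcal E)$ be a digraph on $n$ nodes without loops. An arc $(i,j)$ means that agent $i$ observes agent $j$. Put $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$, and call $\mathcal S_i=\mathcal N_i\cup\{i\}$ the *view* of $i$. Two opposite arcs form a *two-way link*. We use the following case of Edmonds' matroid intersection theorem [12].

**Lemma 1.** Let a finite set $X$ index the edges of two undirected multigraphs on $\mathcal V$. For $X'\subset X$, let $r_a(X')$ be $n$ minus the number of components formed by the edges $X'$ in multigraph $a\in\{1,2\}$. The largest subset of $X$ that is a forest in both multigraphs has size $\min_{X'}[r_1(X')+r_2(X\setminus X')]$. It can be found in polynomial time.

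### C. Differential Inclusion

A set-valued map is called *regular* if it is upper semi-continuous with non-empty compact convex values. Solutions are absolutely continuous, and stability always refers to all solutions. For a locally bounded Borel map $\phi$, the Filippov map
$$\Phi(x)=\bigcap_{\tau>0}\ \bigcap_{Z\ {\rm null}}\overline{\rm co}\ \phi(B(x;\tau)\setminus Z)$$
is regular [13]. Let $\phi^\eta$ be the convolution of $\phi$ with a smooth probability density supported in $B(0;\eta)$. An average lies in the closed convex hull of the averaged values. Hence
$$\text{all limit points of }\phi^\eta(x')\text{ as }(x',\eta)\to(x,0)\text{ lie in }\Phi(x).\tag{3}$$

**Lemma 2.** Let $\mathcal F$ be regular on a compact convex set $\Omega$, and let $\langle v,Mv\rangle\ge\|v\|^2$ for all $v$. Then $M\dot x\in\mathcal F(x)-\mathcal N_\Omega(x)$ has a solution on $[0,\infty)$ from every point of $\Omega$.

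*Proof.* Fix a stepsize $\alpha$. Given $x^k\in\Omega$ and $g^k\in\mathcal F(x^k)$, Brouwer's theorem provides a fixed point $x^{k+1}$ of $y\mapsto P_\Omega(y+\alpha g^k-M(y-x^k))$. Thus
$$g^k-M(x^{k+1}-x^k)/\alpha\in\mathcal N_\Omega(x^{k+1}).$$
Testing with $x^k-x^{k+1}$ gives $\|x^{k+1}-x^k\|\le\alpha\|g^k\|$. So the piecewise linear interpolants are uniformly Lipschitz, and the normal vectors above stay in a fixed ball. The intersection of $\mathcal N_\Omega$ with that ball is regular. As $\alpha\to0$, a subsequence converges to a solution by the Arzelà–Ascoli theorem and the convergence theorem of [14, Sec. 1.4]. ∎

The next lemma combines a converse Lyapunov theorem [15] with the index of an isolated minimum [16]. All degrees are Brouwer degrees at the value $0$.

**Lemma 3.** Let $\mathcal F$ be regular near the origin, and let the origin be locally asymptotically stable for $\dot x\in\mathcal F(x)$. Then near the origin there is a smooth positive definite function $V$ with $\langle\nabla V(x),v\rangle<0$ for all $x\ne0$ and $v\in\mathcal F(x)$. Moreover, $\nabla V$ has degree $1$ on every sufficiently small open neighborhood of the origin.

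## III. FORMULATION AND REFORMULATION

### A. Problem Formulation

The agents are to solve
$$\min\ \sum_{i=1}^nf_i(x)\quad{\rm s.t.}\quad x\in\bigcap_{i=1}^n\Omega_i,\tag{4}$$
where only agent $i$ knows $f_i$ and $\Omega_i$. We keep the assumptions of [6] on the data and name their constants.

**Assumption 1.** Each $\Omega_i\subset\mathbb R^m$ is convex and compact with diameter at most $D$. All these sets contain a common ball $B(z;r)$ with $r>0$.

**Assumption 2.** Each $f_i$ is convex on an open set containing $\Omega_i$, and $c$-Lipschitz on $\Omega_i$.

**Assumption 3.** For some $\beta>0$, we have $\langle g-g',x-x'\rangle\ge\beta\|x-x'\|^2$ whenever $x,x'\in\Omega_i$, $g\in\partial f_i(x)$ and $g'\in\partial f_i(x')$.

Let $x^*$ be the solution of (4), and put $\boldsymbol x^*=1_n\otimes x^*$, $\bar\Omega=\prod_i\Omega_i$ and $f(\boldsymbol x)=\sum_if_i(x_i)$. By the subdifferential sum rule, there are
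$$p_i^*\in\partial f_i(x^*)+\mathcal N_{\Omega_i}(x^*)\quad\text{with}\quad\sum_ip_i^*=0.\tag{5}$$

We study the algorithms
$$\dot x_i\in P_{\mathcal T_{\Omega_i}(x_i)}\Big[-\partial f_i(x_i)+\phi_i\big((x_j-x_i)_{j\in\mathcal N_i}\big)+\sum_{j\in\mathcal N_i}d_{ij}(\dot x_j-\dot x_i)\Big].\tag{6}$$
Each $\phi_i$ is an arbitrary locally bounded Borel function. The *damping* coefficients $d_{ij}$ are real numbers such that the matrix $M$, defined by $(Mv)_i=v_i+\sum_jd_{ij}(v_i-v_j)$, is nonsingular. We call $(\phi,M)$ a *coupling*, and we call it *undamped* if $M=I$. The algorithm of [6] has the undamped coupling
$$\phi_i=K\sum_{j\in\mathcal N_i}{\rm sgn}(x_j-x_i).\tag{7}$$

Let $\Phi$ be the Filippov map of the stacked function $\phi$. The precise meaning of (6) is
$$M\dot{\boldsymbol x}\in-\partial f(\boldsymbol x)+\Phi(\boldsymbol x)-\mathcal N_{\bar\Omega}(\boldsymbol x),\quad\boldsymbol x(t)\in\bar\Omega.\tag{8}$$
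This agrees with the projected form, because the velocity of a curve in $\bar\Omega$ is orthogonal to the normal cone almost everywhere.

**Definition 1.** The digraph $\mathcal G$ is *admissible* if, for all $c,D,r>0$, some coupling makes $\boldsymbol x^*$ a globally asymptotically stable equilibrium of (8) for every problem satisfying Assumptions 1–3 with these constants.

**Remark 1.** The coupling may depend on $\mathcal G,m,c,D,r$, but not otherwise on the problem. Auxiliary states, relayed messages and time-varying gains are outside the class. Damping is the derivative term of distributed PID control [17]. It adds no state, but it requires relative velocity measurements and makes (6) implicit.

### B. Reformulation

In (7), the two ends of an edge see the same relative state and apply opposite forces. On a digraph, the pair that applies the forces can differ from the pair that is measured.

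**Definition 2.** A *square* consists of two distinct *observers* $\{i,j\}$ and two distinct *targets* $\{k,l\}\subset\mathcal S_i\cap\mathcal S_j$. The two pairs may overlap. The digraph has *matched trees* if it has $n-1$ squares whose observer pairs form a spanning tree on $\mathcal V$ and whose target pairs also form a spanning tree on $\mathcal V$.

The edges of these trees need not be arcs of $\mathcal G$. A two-way link is a square whose observers are its targets, so connected undirected graphs have matched trees. Such pairs of trees are classical in the solvability theory of active electrical networks [18].

**Lemma 4.** If $\mathcal G$ has no matched trees, there are partitions $\mathcal P,\mathcal Q$ of $\mathcal V$ with $|\mathcal P|+|\mathcal Q|\ge n+2$ such that every square has its observers in one block of $\mathcal P$ or its targets in one block of $\mathcal Q$.

*Proof.* Apply Lemma 1 to the set $X$ of squares, with observer pairs and target pairs as edges. Some $X'$ satisfies $r_1(X')+r_2(X\setminus X')\le n-2$. Let $\mathcal P$ and $\mathcal Q$ be the corresponding partitions into components. ∎

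Given matched trees with squares $(\{i_q,j_q\},\{k_q,l_q\})$, let $E_o$ and $E_t$ be the $n\times(n-1)$ matrices with columns $e_{i_q}-e_{j_q}$ and $e_{k_q}-e_{l_q}$, respectively. Both have range $1_n^\perp$.

**Lemma 5.** If $\mathcal G$ has matched trees, there is a matrix $L$ such that:

(i) $L_{ij}=0$ for $j\notin\mathcal S_i$, and $L1_n=L^T1_n=0$;

(ii) $v^TLv>0$ for all nonzero $v\perp1_n$;

(iii) all leading principal minors of $G=E_t^TL^{-1}E_o$ are nonzero, where $L^{-1}$ is the inverse on $1_n^\perp$.

*Proof.* The matrix $J=E_oE_t^T$ satisfies (i) and has rank $n-1$. Suppose that $\mathcal G$ is not strongly connected. Then some non-empty proper subset $S$ contains the views of all its members. The rows of $J$ indexed by $S$ are supported in $S$ and have zero sums, so they are dependent. This is impossible, since $1_n$ spans the left kernel of $J$.

Hence $\mathcal G$ is strongly connected. Cover its arcs by directed cycles, and let $L_0$ be the sum of their Laplacians. Then $L_0$ satisfies (i) and (ii), and so does $L_\alpha=L_0+\alpha J$ for small $\alpha$. As $\alpha\to\infty$,
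$$\alpha E_t^TL_\alpha^{-1}E_o\to E_t^TJ^{-1}E_o=I.$$
Each leading principal minor of $E_t^TL_\alpha^{-1}E_o$ is therefore a nonzero rational function of $\alpha$. Choose a small $\alpha$ that avoids their zeros. ∎

## IV. MAIN RESULTS

**Theorem 1.** In every dimension $m$, a digraph is admissible in the sense of Definition 1 if and only if it has matched trees. This condition can be tested in polynomial time.

The two implications follow from Theorems 2 and 3 below. The last assertion follows from Lemma 1, since there are at most $n^4$ squares.

### A. Distributed Continuous-Time Algorithm

Suppose that $\mathcal G$ has matched trees, and take $L$ and $G$ from Lemma 5. Write $G=\underline G\,\overline G$, where $\underline G$ is unit lower triangular and $\overline G$ is upper triangular with nonzero diagonal. Following the hierarchy-of-controls idea of sliding mode theory [19], define weights $\omega_q$ by forward recursion and gains $\lambda_q$ by backward recursion:
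$$\omega_q=1+\sum_{q'<q}|\underline G_{qq'}|\omega_{q'},\qquad\overline G_{qq}\lambda_q=\omega_q+\sum_{q'>q}|\overline G_{qq'}\lambda_{q'}|.\tag{9}$$
Put $\Lambda={\rm diag}(\lambda_q)$ and
$$s(\boldsymbol x)=\underline G^{-1}E_t^T\boldsymbol x,\qquad U(\boldsymbol x)=\max_q\|s_q(\boldsymbol x)\|_\infty/\omega_q.$$
The seminorm $U$ vanishes exactly at consensus. Choose $\gamma$ with $U(\boldsymbol x)\le\gamma\|\boldsymbol x\|$, and choose $b$ with $\|L^{-1}E_o\Lambda\boldsymbol\sigma\|\le b$ whenever $\|\boldsymbol\sigma\|_\infty\le1$. Then set
$$h=\frac{b+1}r,\quad A=\sqrt n(hD+c)+b,\quad C_0=\frac{(A+1)^2}4+nhcD,\quad\kappa=2\gamma C_0\|L^{-1}\|.$$
The algorithm is
$$\dot{\boldsymbol x}\in-\partial f(\boldsymbol x)-\kappa\big[L(\dot{\boldsymbol x}+h\boldsymbol x)+E_o\Lambda\,{\rm Sgn}(E_t^T\boldsymbol x)\big]-\mathcal N_{\bar\Omega}(\boldsymbol x).\tag{10}$$

It has the form (6). Indeed, the linear terms are local by Lemma 5(i). The $q$th sign term is applied only by the observers $i_q$ and $j_q$, each of which can compute $x_{k_q}-x_{l_q}$ from its relative states. Since $M=I+\kappa L$ satisfies $\langle v,Mv\rangle\ge\|v\|^2$, solutions exist by Lemma 2.

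### B. Convergence Analysis

Put $\boldsymbol z=1_n\otimes z$. For almost all $t$, a solution of (10) satisfies
$$\dot{\boldsymbol x}+\boldsymbol p=-\kappa L\boldsymbol v,\qquad\boldsymbol v=\dot{\boldsymbol x}+h(\boldsymbol x-\boldsymbol z)+\boldsymbol\zeta,\tag{11}$$
where $p_i\in\partial f_i(x_i)+\mathcal N_{\Omega_i}(x_i)$, $\boldsymbol\zeta=L^{-1}E_o\Lambda\boldsymbol\sigma$ and $\boldsymbol\sigma\in{\rm Sgn}(E_t^T\boldsymbol x)$. We first show that the constraint forces do not grow with $\kappa$.

**Lemma 6.** Under Assumptions 1 and 2, $\|\dot{\boldsymbol x}\|+\|\boldsymbol p\|\le C_0$ for almost all $t$.

*Proof.* Taking $y=x_i(t-\tau)$ in (1) and letting $\tau\downarrow0$ gives $\langle p_i,\dot x_i\rangle\ge-c\|\dot x_i\|$. By (2), $\langle\boldsymbol p,\boldsymbol x-\boldsymbol z\rangle\ge r\|\boldsymbol p\|-ncD$. Also, $\|\boldsymbol\zeta\|\le b$ and $\|\boldsymbol x-\boldsymbol z\|\le\sqrt nD$. Hence (11) and Lemma 5 yield
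$$0\ge\langle\dot{\boldsymbol x}+\boldsymbol p,\boldsymbol v\rangle\ge\|\dot{\boldsymbol x}\|^2-A\|\dot{\boldsymbol x}\|+(hr-b)\|\boldsymbol p\|-nhcD.$$
As $hr-b=1$, we obtain $\|\dot{\boldsymbol x}\|+\|\boldsymbol p\|\le(A+1)\|\dot{\boldsymbol x}\|-\|\dot{\boldsymbol x}\|^2+nhcD\le C_0$. ∎

**Theorem 2.** Let $\mathcal G$ have matched trees, and let Assumptions 1–3 hold. Every solution of (10) is in consensus for $t\ge t_0=2U(\boldsymbol x(0))$. Moreover,
$$\|\boldsymbol x(t)-\boldsymbol x^*\|\le C_1e^{-\beta t}\|\boldsymbol x(0)-\boldsymbol x^*\|,\quad\forall t\ge0,$$
where $C_1=(1+2\gamma C_0)e^{2\beta\gamma\sqrt nD}$.

*Proof.* By (11) and Lemma 6, $\|\Pi\boldsymbol v\|\le\|L^{-1}\|C_0/\kappa$, so $U(\boldsymbol v)\le1/2$. Since $s(\boldsymbol\zeta)=\overline G\Lambda\boldsymbol\sigma$,
$$\frac d{dt}s(\boldsymbol x)=-hs(\boldsymbol x)-\overline G\Lambda\boldsymbol\sigma+s(\boldsymbol v).\tag{12}$$

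Consider a time at which (12) holds and $U(\boldsymbol x(t))$ is positive and differentiable. Fix an index $q$ and a coordinate of $\mathbb R^m$ that attain the maximum in $U$, and read all vectors in that coordinate. Then $|s_q|=\omega_qU$, and (9) gives
$$|(E_t^T\boldsymbol x)_q-s_q|=\Big|\sum_{q'<q}\underline G_{qq'}s_{q'}\Big|\le(\omega_q-1)U<|s_q|.$$
Thus $\sigma_q={\rm sgn}(s_q)$. The second part of (9) gives $\sigma_q(\overline G\Lambda\boldsymbol\sigma)_q\ge\omega_q$. The function $U-|s_q|/\omega_q$ attains its minimum at this time, so its two terms have the same derivative. By (12),
$$\dot U\le-hU-1+\tfrac12\le-\tfrac12.$$
It follows that $U=0$ for $t\ge t_0$.

From then on, all $x_i$ equal some $y(t)$. Summing (11) over the agents gives $n\dot y=-\sum_ip_i$. By (5) and Assumption 3,
$$\frac n2\frac d{dt}\|y-x^*\|^2=-\sum_i\langle y-x^*,p_i-p_i^*\rangle\le-n\beta\|y-x^*\|^2.$$
Finally, $t_0\le2\gamma\|\boldsymbol x(0)-\boldsymbol x^*\|\le2\gamma\sqrt nD$. By Lemma 6, the error on $[0,t_0]$ is at most $(1+2\gamma C_0)\|\boldsymbol x(0)-\boldsymbol x^*\|$. Combining the two time intervals proves the estimate. ∎

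### C. Lower Bound

The lower bound uses only the *test problems*
$$f_i(x)=\tfrac12\|x-a_i\|^2,\quad\Omega_i=B(0;1),\quad\|\boldsymbol a\|\le\tfrac12.\tag{13}$$
They satisfy Assumptions 1–3 with $(c,D,r,\beta)=(3/2,2,1,1)$, and their solution is the mean of the $a_i$.

**Theorem 3.** Let $(\phi,M)$ be any coupling on $\mathcal G$. Suppose that $\boldsymbol x^*$ is the unique equilibrium of (8) for every problem (13), and that it is locally asymptotically stable when $\boldsymbol a=0$. Then $\mathcal G$ has matched trees.

The proof combines a degree argument, of the kind used for obstructions to feedback stabilization [20], with Hoeffding's decomposition of a multivariate function [21].

*Proof.* We choose positive numbers $\rho,\epsilon,\tau,\delta,\eta$ in this order, each sufficiently small in terms of the earlier ones. Note that $\phi_i^\eta$ depends only on the states in $\mathcal S_i$, and that $\phi^\eta$ is unchanged by a common translation of all states. Let $H$ bound $\|\phi^\eta\|$ on the unit ball for all $\eta\le1$.

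*Step 1: Consequences of exactness.* An interior point $\boldsymbol x$ of $\bar\Omega$ is an equilibrium exactly when $\boldsymbol x-\boldsymbol a\in\Phi(\boldsymbol x)$. In particular, $0\in\Phi(0)$.

Let $\boldsymbol v\in\Phi(0)$. By convexity, the origin is an equilibrium for $\boldsymbol a=-\alpha\boldsymbol v$ with small $\alpha>0$. It must then be optimal, so $\boldsymbol v\in W$. By (3), we can choose $\tau\le1$ such that
$$\|(I-\Pi)\phi^\eta(\boldsymbol x)\|\le\epsilon\quad\text{whenever }\|\boldsymbol x\|\le\tau,\ \eta\le\tau.\tag{14}$$

Next, let $\boldsymbol w\in W$ with $0<\|\boldsymbol w\|\le1/4$. If some $\boldsymbol v\in\Phi(\boldsymbol w)$ had $\|\boldsymbol v\|\le1/4$, then $\boldsymbol w$ would be a non-consensus equilibrium for $\boldsymbol a=\boldsymbol w-\boldsymbol v$. So all elements of $\Phi(\boldsymbol w)$ have norm greater than $1/4$. Take $\epsilon\le1/20$. By (3), compactness and (14),
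$$\|\Pi\phi^\eta(\boldsymbol w)\|>\tfrac15\quad\text{for }\boldsymbol w\in W,\ \|\boldsymbol w\|=\delta.\tag{15}$$

*Step 2: Consequence of stability.* Let $W_\delta$ be the open ball of radius $\delta$ in $W$. We claim that $\Pi\phi^\eta$ has degree $\pm1$ on $W_\delta$.

For $\boldsymbol a=0$, the dynamics near the origin is $\dot{\boldsymbol x}\in M^{-1}(\Phi(\boldsymbol x)-\boldsymbol x)$. Take $V$ from Lemma 3, and let
$$Z=\{\boldsymbol w+\boldsymbol y:\boldsymbol w\in W_\delta,\ \boldsymbol y\in W^\perp,\ \|\boldsymbol y\|<\rho\}.$$
By (3) and compactness, $\langle\nabla V(\boldsymbol x),M^{-1}(\phi^\eta(\boldsymbol x)-\boldsymbol x)\rangle<0$ on $\partial Z$. The linear homotopy from this field to $-\nabla V$ therefore has no zero on $\partial Z$. Since $M$ is nonsingular, $\phi^\eta(\boldsymbol x)-\boldsymbol x$ has degree $\pm1$ on $Z$.

Now consider the homotopy
$$\Pi\phi^\eta(\boldsymbol w)-\boldsymbol y+\alpha\big[(I-\Pi)\phi^\eta(\boldsymbol w)-\boldsymbol w\big],\quad\alpha\in[0,1].$$
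At $\alpha=1$ it equals $\phi^\eta(\boldsymbol x)-\boldsymbol x$, by translation invariance. Take $\delta<1/5$ and $\epsilon<\rho$. Where $\|\boldsymbol w\|=\delta$, its $W$-component is nonzero by (15). Where $\|\boldsymbol y\|=\rho$, its $W^\perp$-component is nonzero by (14). The product formula for the degree at $\alpha=0$ proves the claim.

*Step 3: Consequence of locality.* Suppose that $\mathcal G$ has no matched trees, and take $\mathcal P,\mathcal Q$ from Lemma 4. Let $Y_{\mathcal P}$ and $Y_{\mathcal Q}$ consist of the vectors in $W$ that are constant on each block of $\mathcal P$ and $\mathcal Q$, respectively. Then
$$\dim Y_{\mathcal P}+\dim Y_{\mathcal Q}=m(|\mathcal P|+|\mathcal Q|-2)>\dim W.\tag{16}$$
Fix a unit vector $\boldsymbol\xi\in Y_{\mathcal P}$, and put $g=\langle\boldsymbol\xi,\phi^\eta\rangle$. We claim that
$$|g(\boldsymbol w)-g(\boldsymbol w')|\le\tfrac1{10}\quad\text{if }\boldsymbol w,\boldsymbol w'\in\overline{W_\delta}\text{ and }\boldsymbol w-\boldsymbol w'\in Y_{\mathcal Q}.\tag{17}$$

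Put $\theta=\tau/(2\sqrt{nm})$, and take $\delta\le\tau/2$. For $S\subset\mathcal V$, define $\mathbb E_Sg$ by keeping $x_k$ fixed for $k\in S$ and averaging every other $x_k$ uniformly over $[-\theta,\theta]^m$. At $\boldsymbol w$ or $\boldsymbol w'$, this involves only points of norm at most $\tau$. Let
$$g_T=\sum_{S\subset T}(-1)^{|T\setminus S|}\,\mathbb E_Sg,\quad T\subset\mathcal V.$$
Then $g=\sum_Tg_T$ by inclusion–exclusion. If a function does not depend on $x_k$ for some $k\in T$, its $T$-component vanishes, because the terms cancel in pairs. Hence $(\phi_i^\eta)_T=0$ unless $i$ belongs to $O_T=\{i:T\subset\mathcal S_i\}$.

Suppose first that $T$ meets two blocks of $\mathcal Q$. No two agents of $O_T$ lie in different blocks of $\mathcal P$, since otherwise some square would violate Lemma 4. Let $\xi_0$ be the common value of $\xi_i$ on $O_T$, with $\xi_0=0$ if $O_T$ is empty. Then
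$$g_T=\Big\langle\xi_0,\Big(\sum_{i=1}^n\phi_i^\eta\Big)_T\Big\rangle.$$
By (14), $|g_T|\le2^n\sqrt n\,\epsilon$ at both $\boldsymbol w$ and $\boldsymbol w'$.

Suppose next that $T$ lies in one block of $\mathcal Q$. Then $w_k=w_k'+u$ for all $k\in T$ and some $u$ with $\|u\|\le2\delta$. Let $S\subset T$. By translation invariance, $\mathbb E_Sg(\boldsymbol w)$ and $\mathbb E_Sg(\boldsymbol w')$ are averages of the same function over two cubes of side $2\theta$. This function is bounded by $H$ on both cubes, and the cubes differ by a shift of at most $2\delta$ in each coordinate. Their symmetric difference has relative volume at most $2nm\delta/\theta$. Thus $|g_T(\boldsymbol w)-g_T(\boldsymbol w')|\le2^{n+1}nmH\delta/\theta$.

Summing over $T$ gives
$$|g(\boldsymbol w)-g(\boldsymbol w')|\le2\cdot4^n\big(\sqrt n\,\epsilon+nmH\delta/\theta\big).$$
Choosing first $\epsilon$ and then $\delta$ small proves (17), uniformly in $\boldsymbol\xi$ and $\eta\le\tau$.

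*Step 4: Contradiction.* Let $\Pi_{\mathcal P}$ and $\Pi_{\mathcal Q}$ be the orthogonal projections onto $Y_{\mathcal P}$ and $Y_{\mathcal Q}$. Define a smooth map $\psi:W\to W$ by
$$\psi(\boldsymbol w)=(\Pi-\Pi_{\mathcal P})\phi^\eta(\boldsymbol w)+\Pi_{\mathcal P}\phi^\eta(\boldsymbol w-\Pi_{\mathcal Q}\boldsymbol w).$$
By (17), $\|\psi-\Pi\phi^\eta\|\le1/10$ on $\overline{W_\delta}$. By (15) and Step 2, $\psi$ has degree $\pm1$ on $W_\delta$. Its image therefore contains a neighborhood of the origin in $W$.

On the other hand, the Jacobian of $\psi$ maps $Y_{\mathcal Q}$ into $W\cap Y_{\mathcal P}^\perp$, which has smaller dimension by (16). So the Jacobian is singular everywhere, and the image has measure zero by Sard's theorem. This is a contradiction. ∎

**Remark 2.** The proof uses only the nonsingularity of $M$. Even all-to-all linear damping cannot replace matched trees.

### D. Number of Arcs

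**Theorem 4.** The minimum number of arcs of an admissible digraph on $n$ nodes is $2n-2$. For $n\ge5$, the minimum among admissible digraphs without two-way links is $2n-1$.

*Proof.* Call $(i,k)$ a *cell*, in row $i$ and column $k$, if $k\in\mathcal S_i$. There are $n+|\mathcal E|$ cells, and each square covers four of them. Fix matched trees, and join two of their squares when they share a cell. Order each connected group so that every square after the first shares a cell with an earlier one.

Within a group, the earlier observer pairs form a connected graph that contains one observer of the next square. Its other observer must be new, since the observer pairs contain no cycle. The same holds for targets. Thus every square after the first adds one row, one column and three cells, and a group of $s$ squares covers $3s+1$ cells. Different groups cover disjoint cells. Hence $n+|\mathcal E|\ge3(n-1)+1$, that is, $|\mathcal E|\ge2n-2$. Undirected trees attain this bound.

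We show by induction that equality forces a two-way link. This is clear for $n=2$. In general, equality means that there is one group and that it covers every cell. Let the last square have new row $i$, new column $k$ and old cell $(i',k')$. Row $i$ contains only $(i,k)$ and $(i,k')$, and column $k$ contains only $(i,k)$ and $(i',k)$.

If $i\ne k$, the cells $(i,i)$ and $(k,k)$ force $k'=i$ and $i'=k$. Then $(i,k)$ and $(k,i)$ are both arcs. If $i=k$, deleting this agent leaves a digraph with matched trees and $2(n-1)-2$ arcs, to which the induction hypothesis applies.

Finally, on $\mathbb Z_n$ take the arcs $(i,i+1)$ for all $i$ and $(i,i+2)$ for $i\ne0$. There are $2n-1$ arcs, and no two-way link if $n\ge5$. The squares with observers $\{i,i+1\}$ and targets $\{i+1,i+2\}$, for $i\ne0$, form matched trees. ∎

A random digraph becomes strongly connected at average degree about $\ln n$. Admissibility requires much more.

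**Theorem 5.** Let each arc be present independently with probability $\pi=d/n$. As $n\to\infty$, the probability that the digraph is admissible tends to $0$ if $d=o(n^{1/4})$, and to $1$ if $d\ge3(n\ln n)^{1/4}$.

*Proof.* A square on two, three or four distinct agents needs two, three or four arcs, respectively. So the expected number of squares is at most $d^2+d^3+d^4$. Since $n-1$ squares are needed, Markov's inequality gives the first assertion.

For the second, monotonicity lets us take $d=3(n\ln n)^{1/4}$. We bound the probability that partitions as in Lemma 4 exist. Let $s$ and $t$ be the numbers of agents outside a largest block of $\mathcal P$ and of $\mathcal Q$. Then $s\ge|\mathcal P|-1$ and $t\ge|\mathcal Q|-1$, so $s+t\ge n$. Reversing all arcs exchanges observers and targets. At the cost of a factor $2$, we may therefore assume $t\le s$, which gives $s\ge n/2$ and $t\ge1$.

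For given $t$, there are at most $n^{2t}$ choices of $\mathcal Q$. The partition $\mathcal P$ is determined by a forest with $n-|\mathcal P|\le|\mathcal Q|-2<t$ edges, so it also has at most $n^{2t}$ choices.

Fix both partitions. At least $nt/2$ pairs are split by $\mathcal Q$, and at least $n^2/4$ by $\mathcal P$. For large $n$, there are thus at least $n^3t/10$ potential squares on four distinct agents whose observers are split by $\mathcal P$ and whose targets are split by $\mathcal Q$. The expected number present is $\mu\ge n^3t\pi^4/10=8.1\,t\ln n$.

By Janson's inequality [22], the probability that none is present is at most $e^{-\mu+\Delta}$. Here $\Delta$ sums the joint probabilities over pairs of distinct potential squares sharing an arc. Such a pair shares one or two arcs, so $\Delta\le\mu(4n^2\pi^3+4n\pi^2)=o(\mu)$ uniformly. For large $n$, the failure probability is therefore at most $2\sum_{t\ge1}n^{4t}n^{-8t}$, which tends to $0$. ∎

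## V. EXAMPLES

**Example 1 (Balanced digraphs that are not admissible).** By Theorem 4, a directed ring with $n\ge3$ is not admissible. Much denser digraphs also fail. Let $q$ be a prime power and $n=q^2+q+1$. By Singer's theorem [23], there is a set $\mathcal D\subset\mathbb Z_n$ of size $q+1$, containing $0$, in which every nonzero residue occurs exactly once as a difference. The views $\mathcal S_i=i+\mathcal D$ define a strongly connected digraph with all in-degrees and out-degrees equal to $q$. Two views share only one agent, so there is no square.

The remaining examples use no damping. They rely on the Lyapunov function of [6].

**Lemma 7.** Let Assumptions 1–3 hold, and let $M=I$ and $K\ge ncD/r$. Suppose that, almost everywhere, $\phi(\boldsymbol x)\in W$ and $\langle\boldsymbol x,\phi(\boldsymbol x)\rangle\le-K\max_{i,j}\|x_i-x_j\|$. Then every solution of (8) satisfies $\|\boldsymbol x(t)-\boldsymbol x^*\|\le e^{-\beta t}\|\boldsymbol x(0)-\boldsymbol x^*\|$.

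*Proof.* Both hypotheses pass to every $\boldsymbol v\in\Phi(\boldsymbol x)$. Summing (2) over the vectors in (5) gives $\sum_i\|p_i^*\|\le K$. Therefore
$$\langle\boldsymbol x-\boldsymbol x^*,\boldsymbol v-\boldsymbol p^*\rangle=\langle\boldsymbol x,\boldsymbol v\rangle-\sum_i\langle x_i-x_1,p_i^*\rangle\le0.$$
With Assumption 3, this yields $\frac12\frac d{dt}\|\boldsymbol x-\boldsymbol x^*\|^2\le-\beta\|\boldsymbol x-\boldsymbol x^*\|^2$. ∎

**Example 2 (Undirected graphs).** On a connected undirected graph, (7) satisfies Lemma 7 for $K\ge ncD/r$. So the bound $2n-2$ is also attained without damping.

The gain must depend on the sets: the condition $K>nc$ in Lemma 3 of the arXiv version of [6] is not sufficient. Take $n=m=2$ and $f_i(x)=\frac12\|x-(0,1)\|^2$. Let $\Omega_1$ and $\Omega_2$ be the intersections of the unit disc with the half-planes $x^{(1)}+\vartheta x^{(2)}\le0$ and $-x^{(1)}+\vartheta x^{(2)}\le0$, where $\vartheta>0$. Then $c=2$ and $x^*=0$. Moving the agents to $(-\vartheta s,s)$ and $(\vartheta s,s)$ changes the penalized cost $f(\boldsymbol x)+K\|x_1-x_2\|_1$ by $2(K\vartheta-1)s+O(s^2)$. Exactness thus requires $K\ge1/\vartheta$.

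**Example 3 (No two-way link and no damping).** On $\mathbb Z_7$, let $\mathcal N_i=i+\{1,2,4\}$. Every pair of agents is joined by exactly one arc. Consider
$$\phi_i=K\sum_{s\in\{1,2,4\}}\big[{\rm sgn}(x_{i+s}-x_i)-{\rm sgn}(x_{i+2s}-x_{i+s})\big].$$
This is a coupling because doubling permutes $\{1,2,4\}$, and shifting indices shows that $\sum_i\phi_i=0$. We verify the inequality in Lemma 7. It suffices to treat $K=1$ and distinct scalar states.

Let $S$ consist of the $k$ agents with the largest states, where $1\le k\le6$. We claim that $\sum_{i\in S}\phi_i\le-2$. Since $\phi$ is odd and sums to zero, we may assume $k\le3$.

The three subtracted signs in $\phi_i$ run around a directed triangle, so their sum $\chi_i$ is $\pm1$. There are $\binom k2$ arcs inside $S$, and each of the $3k-\binom k2$ arcs leaving $S$ contributes $-1$. Thus
$$\sum_{i\in S}\phi_i\le-3k+2\binom k2+k=k(k-3),$$
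which settles $k=1,2$. For $k=3$, equality requires $\chi_i=-1$ on $S$ and every inner arc to point to the larger state. But then the triangle observed by the lowest agent of $S$ runs from the middle agent to the top agent, to an agent outside $S$, and back. Its sum is $1-1+1=1$, a contradiction. As every $\phi_i$ is even, the claim follows.

Summation by parts now gives $\sum_ix_i\phi_i\le-2(\max_ix_i-\min_ix_i)$. Hence Lemma 7 applies for $K\ge ncD/r$, although no two agents observe each other.

## VI. CONCLUSION

For time-invariant, locally bounded relative-state couplings with linear damping, the non-smooth approach of [6] extends exactly to the digraphs with matched trees. On those digraphs it retains exponential convergence under local set constraints. On all others, no such coupling stabilizes the optimum, even for all quadratic test problems. The condition remains necessary without damping, and the bound of $2n-2$ arcs remains tight there. We have not determined whether damping can be removed on every digraph with matched trees.
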